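# When Is Exploration Worth a Slot? The Regret of Greedy and Tail-Only Ad Ranking for Every Visibility Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

When a platform displays all of its $K$ ads on every page, even a purely greedy ranking collects data on each of them. Soboleva et al. (2025) use greedy ranking as the baseline for a UCB auction. They also suggest "learning on tails", in which the top $m$ slots exploit and only the others explore. Neither rule comes with a guarantee.

For equal prices and moderate click-through rates, we determine up to logarithmic factors the best worst-case regret attainable with $m$ greedy top slots. The answer is one closed formula, valid for every $m$, every horizon and every visibility profile. If the greedy slots fill at most 90% of the page and hold a share $\beta$ of its visibility, they multiply the long-horizon minimax regret by $(1-\beta)^{-1/2}$. For visibilities $l^{-a}$, greedy ranking is nearly minimax optimal exactly when $a\le1$. We also determine the worst-case regret of greedy ranking under arbitrary per-click prices. It follows a different formula, which can be $K$ times larger.

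## 1 Introduction

A new ad has no click history, so its click-through rate (CTR) must be learned while it is being ranked. If its first impressions are unlucky, it moves down the page, is seen less often, and takes longer to recover. With one slot this loop can last forever, which is the usual argument for an exploration bonus.

The model of Soboleva et al. [1] weakens that argument. It has as many slots as ads, so a demoted ad keeps learning at the speed of its new slot. Their experiments compare a UCB ranking with the greedy one. For deployment, they recommend keeping exploration out of the first $m$ slots, with $m$ set by the share $\beta$ of visibility to be protected. Their theorem concerns only the fully exploring algorithm.

We ask: **how much revenue is lost when the top $m$ slots are not allowed to explore?** The case $m=K$ asks whether a bonus is needed at all.

Assuming that every ad learns at the speed of the last slot can overstate the loss by a polynomial factor. Only one ad occupies that slot at a time, and one must find out how likely it is to be a valuable one. A lower bound faces the opposite difficulty, since greedy slots give fast feedback to any ad whose estimate happens to rise. Our results are the following.

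- For equal prices, we give matching upper and lower bounds for every $m$ (Theorem 1). The lower bound permits any use of the tail, and UCB in the tail attains it.
- For arbitrary prices, we give an upper bound for every $m$ and a matching lower bound for greedy ranking (Theorem 2).
- We characterize the visibility profiles on which exploration is unnecessary (Corollary 1).
- We express the cost of learning on tails through $\beta$ (Corollary 2).

Apart from [1], the nearest results are those of Lagrée et al. [2] and Slivkins et al. [3]. The first shows that exploring in one slot can be asymptotically optimal on a fixed instance. The second decides when a greedy algorithm has sublinear regret. To our knowledge, tight worst-case rates were not known for greedy or tail-only ranking.

## 2 Related Work

Three lines of research bear on the question.

*Position-based bandits.* Logarithmic instance-dependent bounds for known visibilities appear in [2], and [1] adapts that UCB analysis to prices. Unknown visibilities are treated in [4, 5]. The GreedyRank policy of [5] includes forced exploration. With $L\le K/2$ fully visible slots, the minimax rate is $\sqrt{LKT}$ [4, 6], which our formula recovers at $m=0$. A recent minimax result for position effects under logit choice is [7]. These minimax results place no restriction on where the learner explores.

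*Greedy algorithms.* Greedy play fails in unstructured bandits [8]. It can succeed when contexts are diverse [9] or arms are numerous [10]. The criterion of [3] separates linear from sublinear regret in finite structured problems, without optimizing the dependence on the structure. Atanasov et al. [11] prove that a one-shot greedy choice is rate optimal when sample sizes are equal and fixed in advance. Here the ranking itself generates the sample sizes.

*Protecting the top of a list.* Promoting new items below an untouched head goes back at least to Pandey et al. [12]. After initialization, the PBM-PIE policy of [2] fills all but its last position with empirical leaders. Conservative bandits [13] and BubbleRank [14] define safety relative to a given baseline, which is a different constraint from ours.

## 3 Problem Formulation

### 3.1 Preliminaries

There are $K\ge2$ ads, $K$ slots and a known horizon $T$. Ad $k$ has a known price $P_k\in(0,1]$, an unknown CTR $\theta_k\in[0,1]$ and value $v_k=P_k\theta_k$. Put
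$$\Lambda=12\ln(100KT)>63,\qquad \delta=(100KT)^{-2},\qquad \kappa=1/\max\{6,\ln K\}.$$
We write $A\lesssim B$ if $A\le\Lambda^{C}B$ for an absolute constant $C$. The symbol $\asymp$ hides constants only.

### 3.2 MAB Setting

#### 3.2.1 Setting

The slots have known visibilities $1\ge\gamma_1\ge\dots\ge\gamma_K\ge0$, with mean $\bar\gamma>0$ and spread $D=\sum_l|\gamma_l-\bar\gamma|$. Zero visibilities model pages that show only some of the ads. In round $t$ the learner picks a permutation $a(t)$. The ad in slot $l$ is clicked with probability $\gamma_l\theta_{a_l(t)}$, independently of the other ads. Only clicks are observed.

#### 3.2.2 Regret

With the ads labelled so that $v_1\ge\dots\ge v_K$, the regret is
$$R(T)=\sum_{t=1}^T\sum_{l=1}^K\gamma_l\,(v_l-v_{a_l(t)}).$$

#### 3.2.3 Arm Mean Estimator

Let $S_k(t)$ be the number of clicks of ad $k$ after $t$ rounds, and $N_k(t)$ the total visibility it has received. As in [1], set $\hat\theta_k=S_k/N_k$ and $\hat v_k=P_k\hat\theta_k$, with $0/0=0$. Define the index
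$$U_k=\hat v_k+2P_k\sqrt{\Lambda/N_k},$$
which is infinite if $N_k=0$. Statistics without a time argument are those available before the current round.

**Proposition 1.** *Under any policy, the following event $\mathcal E$ has probability at least $1-\delta$:*
$$|S_k(t)-\theta_kN_k(t)|\le\sqrt{\Lambda\theta_kN_k(t)}+\Lambda\quad\text{for all }k\text{ and all }t\le T.\tag{1}$$
*On $\mathcal E$ we always have $U_k\ge v_k$, and $|\hat v_k-v_k|\le2\sqrt{\Lambda/N_k}$ whenever $N_k\ge\Lambda$.*

The proof is in Appendix A.

## 4 Greedy Top Slots under a PPC System

Call slots $1,\dots,m$ the *head* and the others the *tail*. A policy is **$m$-protected** if its head always holds the $m$ largest estimates $\hat v_k$ in decreasing order. It may break ties and order the tail in any way. Every policy is $0$-protected.

**TailUCB($m$)** is the $m$-protected policy that sorts the tail by $U_k$ and breaks all ties uniformly at random, afresh in each round. **Greedy** is TailUCB($K$).

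### 4.1 Regret Analysis

Let $\tilde\gamma$ be the profile obtained from $\gamma$ by replacing each tail entry with the mean of the tail. Put $\tau(g)=\min\{T,\sqrt{T/g}\}$ and $\tau_l=\tau(\tilde\gamma_l)$, so that $1\le\tau_1\le\dots\le\tau_K$. Define
$$\Psi_m=\frac1K\sum_{i<l}(\gamma_i-\gamma_l)\,\tau_l,\qquad \Psi^{\rm pr}_m=\sum_{i\le K/2}(\gamma_i-\gamma_{K+1-i})\,\tau_{K+1-i}.$$
Each term is the cost of keeping in a low slot an ad that belongs in slot $i$. In $\Psi_m$ the slots are paired at random, and in $\Psi_m^{\rm pr}$ they are paired in reverse order. We have $\Psi_m\le\Psi_m^{\rm pr}\le K\Psi_m$.

**Theorem 1 (equal prices).** *Fix any $K$, $T$, $\gamma$ and $0\le m\le K$. Consider the instances with all prices equal to $1$ and all CTRs at most $\kappa$.*

*(a) On every such instance, TailUCB($m$) has $\mathbb ER(T)\lesssim\Psi_m$.*

*(b) Every $m$-protected policy has $\mathbb ER(T)\gtrsim\Psi_m$ on some such instance.*

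**Theorem 2 (arbitrary prices).** *Fix any $K$, $T$ and $\gamma$.*

*(a) For every $m$ and every instance, TailUCB($m$) has $\mathbb ER(T)\lesssim\Psi^{\rm pr}_m$.*

*(b) Greedy has $\mathbb ER(T)\gtrsim\Psi^{\rm pr}_K$ on some instance with all CTRs at most $\kappa$.*

For $K\le400$, the bound $\kappa$ equals $1/6$.

**Proof overview.** Complete proofs are in Appendices B–D.

Overestimates correct themselves and cost no more than the unconstrained minimax regret. The remaining loss comes from underestimated ads that are buried low on the page. Counting how long they can stay there gives Theorem 2(a).

For Theorem 1(a) we show that, once only $s$ ads remain poorly observed, a given top ad is buried at the bottom with probability $\lesssim s/K$. We first lower its CTR into a dense cluster of worse ads, which cannot make burial much less likely. We then show that the ads of such a cluster become well observed in an almost uniformly random order.

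For Theorem 1(b), the ads with estimates below a threshold form a queue at the bottom of the page. A quadratic potential shows that the last $s$ members of this queue are served no faster than the last $s$ slots allow.

For Theorem 2(b), we give the best ads high prices and low CTRs. Their estimates are the noisiest, and we show that they are the ones that sink.

### 4.2 Algorithm

**Algorithm 1: TailUCB($m$).** Start with $S_k=N_k=0$. In each round:

1. Fill the head with the $m$ largest $\hat v_k$, in decreasing order.
2. Fill the tail with the other ads, in decreasing order of $U_k$.
3. Add each ad's click to $S_k$ and the visibility of its slot to $N_k$.

Apart from a wider bonus, this is the deployment rule of [1, Section 6] in a complete cold start: the production estimates are zero and the confidence threshold is $\alpha=\infty$. Likewise, TailUCB($0$) is AuctionUCB-PBM with a wider bonus.

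## 5 When Is Exploration Needed?

By Theorem 1, the ratio $\Psi_K/\Psi_0$ is, up to logarithms, the factor by which the best policy improves on the worst-case regret of Greedy.

**Corollary 1.** *If $D>0$ and $T\gamma_K\ge1$, then*
$$\frac{\Psi_K}{\Psi_0}\asymp1+\frac{\bar\gamma}{D}\sum_{l=1}^K\Big(\sqrt{\bar\gamma/\gamma_l}-1\Big)_+ .$$

**Proof.** We use (3) of Appendix A and the relation $\Psi_0\asymp D\tau(\bar\gamma)$ from Corollary 2. Put $Q=\bar\gamma\sum_l(\tau_l-\tau(\bar\gamma))_+$. The bound $W_l\le\bar\gamma$ gives $\Psi_K\le\Psi_0+Q$. If $\gamma_l\le\bar\gamma$, then $\gamma_l\tau_l\le\bar\gamma\tau(\bar\gamma)$, so $W_l\ge\bar\gamma-\gamma_l$ gives $\Psi_K\ge Q$. Finally, $\Psi_K\ge D\tau(\bar\gamma)/2$. ∎

Substitution gives the following orders, for fixed $a>0$ and $T\gamma_K\ge1$.

| Profile | $\Psi_K/\Psi_0$ | $\Psi^{\rm pr}_K/\Psi_0$ |
|---|---|---|
| $\gamma_l=l^{-a}$ | $1$ if $a<1$; $\sqrt{\ln K}$ if $a=1$; $K^{(a-1)/2}$ if $a>1$ | the same |
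| $\gamma_l=((K+1-l)/K)^a$ | $1$ if $a<2$; $\ln K$ if $a=2$; $K^{a/2-1}$ if $a>2$ | the same |
| $(1,K^{-1},\dots,K^{-1},K^{-3})$ | $1$ | $K$ |

The first row places the threshold at Zipf's law. The second shows that Greedy can be nearly optimal even when the last slot is $K^2$ times less visible than average. In the third, Greedy is nearly optimal for maximizing clicks, yet loses a factor $K$ in an auction.

## 6 What "Learning on Tails" Costs

**Corollary 2.** *Let $m\le0.9K$ and $\beta=\sum_{l\le m}\gamma_l/\sum_l\gamma_l$. Over all prices and all CTRs in $[0,1]$, the minimax regret of $m$-protected policies is, up to logarithmic factors,*
$$\Psi_m\asymp\Psi_m^{\rm pr}\asymp D\,\min\Big\{T,\sqrt{\frac{T}{(1-\beta)\bar\gamma}}\Big\}.$$

**Proof.** At least $K/10$ slots have $\tau_l=\tau_K$. In the notation of (2), this gives $j^*\tau_K/20\le\psi_j\le\psi_j^{\rm pr}\le j^*\tau_K$. The sum $\sum_j(\gamma_j-\gamma_{j+1})j^*$ is the total deviation of $\gamma$ from its median, which lies in $[D/2,D]$. Also $\tilde\gamma_K\asymp(1-\beta)\bar\gamma$. Now apply Theorems 1(b) and 2(a). ∎

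At long horizons, protection therefore costs a factor $(1-\beta)^{-1/2}$, whatever the shape of the profile. This supports the choice of $\beta$ as the control parameter in [1].

For example, take $L\le K/2$ fully visible slots and make the others invisible. For $T\ge K$, exploring only in the last visible slot raises the minimax regret from $\sqrt{LKT}$ to $L\sqrt{KT}$. The leading term of a fixed-instance asymptotic analysis, such as that of [2], does not show this cost.

## 7 Conclusion

The worst-case cost of greedy top slots is determined by the visibility profile with its tail averaged. With equal prices, a valuable ad is buried about as often as a random one. With unequal prices, the valuable ads can be exactly the ones that are buried.

Our logarithmic factors have large exponents, so the results describe scaling and are not numerical predictions for a 30-slot page. We do not know whether Theorem 1(a) needs its bound on the CTRs. For arbitrary prices and $0.9K<m<K$, we only place the minimax regret between $\Psi_m$ and $\Psi_m^{\rm pr}$.

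## Appendix A. Common Tools

**Proof of Proposition 1.** For $|\lambda|\le1$, the process $\exp(\lambda(S_k-\theta_kN_k)-\lambda^2\theta_kN_k)$ is a supermartingale. Apply Ville's maximal inequality with $\lambda=\pm1/u$ for $u=1,\dots,T$. Outside an event of probability $2KTe^{-\Lambda/4}\le\delta$, we get $|S_k-\theta_kN_k|\le\theta_kN_k/u+u\Lambda/4$ for all $k,t,u$. Taking $u=\max\{1,\lceil2\sqrt{\theta_kN_k/\Lambda}\rceil\}$ gives (1). The remaining claims follow directly when $N_k\ge\Lambda$. When $N_k<\Lambda$, we have $U_k\ge P_k\ge v_k$. ∎

**Lemma 1.** *If at most $s$ slots have visibility below $g$, then after $t\ge2n/g$ rounds at most $2s$ ads have $N_k(t)<n$.*

**Proof.** Each such ad has spent more than $t/2$ rounds in those slots. ∎

Let $L_k(\theta)$ be the likelihood of the clicks and non-clicks of ad $k$ so far, if its CTR is $\theta$. The probability of a history is $\prod_kL_k(\theta_k)$ times a factor that does not depend on the CTRs.

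**Lemma 2.** *Let $\theta_k,\theta'\in(0,\frac12]$ satisfy $|\ln(\theta'/\theta_k)|\le\omega\le\Lambda^{-3}$ and $\theta_kn\omega^2\le\Lambda^{-5}$. Except with probability $\delta^2$, we have $|\ln(L_k(\theta')/L_k(\theta_k))|\le1/\Lambda$ at all times when $N_k\le n$.*

**Proof.** Let $Z$ be the increment of the log-ratio in a slot of visibility $g$. Then $|Z|\le\omega$ on a click and $|Z|\le4g\theta_k\omega$ otherwise. So, conditionally on the past, $\mathbb EZ^2\le9g\theta_k\omega^2$. Since $\mathbb Ee^Z=1$, we have $|\mathbb EZ|\le\mathbb EZ^2$. Hence $\mathbb Ee^{\pm\Lambda^2Z}\le\exp(18\Lambda^4g\theta_k\omega^2)$. Ville's inequality bounds the failure probability by $2e^{18/\Lambda-\Lambda}\le\delta^2$. ∎

**Cuts.** For $1\le j<K$, put $j^*=\min\{j,K-j\}$ and $R_j=\sum_t\sum_{l\le j}(v_l-v_{a_l(t)})\ge0$. Summation by parts gives $R(T)=\sum_j(\gamma_j-\gamma_{j+1})R_j$. Replacing $R_j$ in this sum by
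$$\psi_j=\frac jK\sum_{l>j}\tau_l\qquad\text{or}\qquad\psi_j^{\rm pr}=\sum_{l>K-j^*}\tau_l\tag{2}$$
gives $\Psi_m$ or $\Psi^{\rm pr}_m$, respectively. Because $\tau_l\ge1$ is nondecreasing, $j^*/2\le\psi_j\le\psi^{\rm pr}_j$.

With $W_l=\frac1K\sum_i(\gamma_i-\gamma_l)_+$, we also have
$$\Psi_m=\sum_lW_l\tau_l,\qquad(\bar\gamma-\gamma_l)_+\le W_l\le\bar\gamma,\qquad\Psi_m\ge\tfrac12D\,\tau(\bar\gamma).\tag{3}$$
The last inequality holds because $\gamma_l\le\bar\gamma$ implies $\tilde\gamma_l\le\bar\gamma$.

## Appendix B. Proofs of Theorems 1(a) and 2(a)

A *scale* is a power of two $y\in[1/T,1]$. There are at most $\Lambda$ scales. Given $y$, put $n=4\Lambda^5/y^2$. On $\mathcal E$, an ad with $N_k\ge n$ has estimation error and bonus at most $y/\Lambda^2$. Moreover,
$$y\min\{T,n/g\}\lesssim\tau(g).\tag{4}$$

Ad $k$ is **$y$-buried** in a round if it is shown below a head ad $k'$ with $\hat v_{k'}\le v_k-y+y/\Lambda^2$. Then $\hat v_k\le\hat v_{k'}$, so on $\mathcal E$ a buried ad has $N_k<n$.

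### B.1 How long burial lasts

**Lemma 3.** *For TailUCB($m$), the following hold on $\mathcal E$.*

*(i) Each ad is $y$-buried in slots $1,\dots,l$ in $\lesssim\tau_l/y$ rounds.*

*(ii) Let $I_s=\{l:s\le K+1-l<2s\}$. There are $\lesssim s\,\tau_{K+1-s}/y$ pairs $(k,t)$ such that $k$ is $y$-buried in a slot of $I_s$ in round $t$.*

**Proof.** (i) Put $g=\tilde\gamma_l$. We may assume $g>0$. Call a slot *dim* if its visibility is below $g/2$. An ad is buried outside dim slots at most $2n/g+1$ times.

Suppose some ad $k$ is buried in a dim slot $l'\le l$. Head slots up to $l$ have visibility at least $g$, so $l'$ and $l$ lie in the tail and $g$ is the tail mean. Every tail ad at or above $k$ has index at least $U_k\ge v_k$ and estimate at most $v_k-y/2$. Each of them therefore has $N<n$. The slots below $l'$ are dim, so these ads together receive visibility at least $(K-m)g/2$ in this round.

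By Lemma 1, after $\lceil2n/g\rceil$ rounds at most $2(K-m)$ ads have $N<n$. Each absorbs at most $n+1$ before reaching $n$. So there are $O(n/g)$ rounds in which any ad is buried in a dim slot up to $l$. Now use (4).

(ii) Take $l=K+1-s$. By the argument above, dim slots of $I_s$ contribute $O(sn/g)$ pairs. If some slot of $I_s$ is not dim, the page has fewer than $2s$ dim slots. Then after $\lceil4n/g\rceil$ rounds at most $4s$ ads have $N<n$. So the other slots of $I_s$ also contribute $O(sn/g)$ pairs. The total is also at most $sT$, and (4) applies. ∎

### B.2 How likely burial is

**Lemma 4.** *Let all prices be $1$ and all CTRs at most $\kappa$, and let the policy commute with relabelling the ads. Fix an ad $i$ and a number $\theta_*\in[0,\theta_i-y]$, and suppose $c$ ads have CTR in $[\theta_*,\theta_i]$. Suppose that in every possible history at most $s\ge1$ ads have $N_k(t_1)<n$. Then*
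$$\mathbb P\big(\hat\theta_i(t)\le\theta_*+y/\Lambda^2\text{ for some }t\in[t_1,T]\big)\lesssim s/c.$$

**Proof.** Raise $\theta_*$ and every CTR to at least $\delta$. This can only enlarge the event and $c$, and it changes the law of the history by at most $KT\delta\le1/K$ in total variation. Now $d=\theta_i-\theta_*\ge y/2$, and $\rho=\ln(\theta_i/\theta_*)$ satisfies $1+\rho\le\Lambda/5$.

Let $\ell=d/\rho$ be the logarithmic mean of $\theta_*$ and $\theta_i$. Then $\sqrt{\theta_*\theta_i}\le\ell\le\theta_i$, and
$$\ell-\theta_*=\theta_i\frac{1-(1+\rho)e^{-\rho}}{\rho}\ge\frac{\theta_i\rho}{2(1+\rho)^2}\ge\frac{6y}{\Lambda^2}.$$
So the threshold $x=(\theta_*+\ell)/2$ satisfies
$$\theta_*+y/\Lambda^2\le x\le\theta_i-d/2,\qquad x/\ell\le1-d/(4\theta_i).\tag{5}$$
By (1), on $\mathcal E$ the inequality $\hat\theta_i\le x$ forces $N_i<n':=17\Lambda\theta_i/d^2$. Note that $1\le n'\le n$. It suffices to bound the probability of
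$$A=\{S_i(t)\le xN_i(t)\text{ and }N_i(t)<n'\text{ for some }t\in[t_1,T]\}.$$

Split $[\theta_*,\theta_i]$ into $\lceil\Lambda^5\rceil$ intervals of equal logarithmic length $\omega$, and choose one containing the most CTRs. Let $\mathcal C$ consist of its ads together with $i$, so that $|\mathcal C|\gtrsim c$. Let $\mathbb P'$ be the law after $\theta_i$ is lowered to a point $\theta'$ of this interval. If it already lies there, take $\theta'=\theta_i$ and skip Step 1. Since $\theta_i\rho/d\le1+\rho$, we have $\omega\le\Lambda^{-3}$ and $\theta_i(n'+1)\omega^2\le\Lambda^{-5}$.

*Step 1: $\mathbb P(A)\le\mathbb P'(A)^{1-\kappa}$.* We use Hölder's inequality, as in the probability-preservation bound for Rényi divergence [15], with an extra tilt that exploits the low estimate on $A$.

Put $q=1/\kappa$, $\mu=q\ln(\theta_i/\theta')$ and $V=L_i(\theta_i)/L_i(\theta')$. We claim that $V^qe^{-\mu(S_i-xN_i)}$ is a $\mathbb P'$-supermartingale. In a slot of visibility $g$, write $p=g\theta_i$, $p'=g\theta'$ and $z=q(p-p')/(1-p')\le qp\le1$. The expected one-step factor is at most
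$$e^{\mu xg}\big(p'+(1-p')e^{-z}\big)\le\exp\big(\mu xg-q(p-p')+p'z^2\big).$$
The logarithmic mean of $\theta'$ and $\theta_i$ is at least $\ell$, so $\mu xg\le q(p-p')x/\ell$. Since $\theta_i\le1/q$ and $q\ge6$,
$$p'z^2\le q(p-p')\frac{q\theta_id}{(1-\theta_i)^2}\le q(p-p')\frac d{4\theta_i}.$$
By (5) the exponent is nonpositive, which proves the claim.

Stop at the first time $\sigma$ that witnesses $A$. The claim gives $\mathbb E'[V_\sigma^q1_A]\le1$. Hence $\mathbb P(A)=\mathbb E'[V_\sigma1_A]\le\mathbb P'(A)^{1-\kappa}$.

*Step 2: $\mathbb P'(A)\le5s/|\mathcal C|$.* Assume $|\mathcal C|>s$. Permute the ads of $\mathcal C$ uniformly among their labels, and let $I$ be the label received by $i$. By symmetry, $\mathbb P'(A)$ is at most the probability that $N_I(t_1)<n'$.

Let $k_1,k_2,\dots$ be the labels of $\mathcal C$ in the order in which $N_k$ reaches $n'$, with ties broken by label. At least $|\mathcal C|-s$ of them reach it by time $t_1$. If $N_I(t_1)<n'$, then $I$ is not among these.

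At the stopping time when $k_h$ reaches $n'$, every label in $\mathcal C_h=\mathcal C\setminus\{k_1,\dots,k_{h-1}\}$ has $N_k\le n'+1$. Let $F_h$ be the event that, at this time, each $L_k$ with $k\in\mathcal C_h$ varies by a factor at most $e^{2/\Lambda}$ over the CTRs of $\mathcal C$. This event is determined by the history. By Lemma 2, all the $F_h$ hold except with probability $K^2\delta^2\le1/K$.

On $F_h$, swapping the ads at two labels of $\mathcal C_h$ changes the posterior weight of a permutation by a factor at most $e^{4/\Lambda}$. So, given the history and $I\in\mathcal C_h$, we have $I=k_h$ with probability at least $e^{-4/\Lambda}/|\mathcal C_h|$. By induction on $h$,
$$\mathbb P'(A)\le\frac1K+\prod_{u=s+1}^{|\mathcal C|}\Big(1-\frac{e^{-4/\Lambda}}u\Big)\le\frac1K+\Big(\frac{s+1}{|\mathcal C|+1}\Big)^{1-4/\Lambda}\le\frac{5s}{|\mathcal C|}.$$
Since $K^\kappa\le e$, the two steps give $\mathbb P(A)\le5es/|\mathcal C|$. ∎

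### B.3 Proof of Theorem 2(a)

Fix a round and a cut $j$. Match the ads $k\le j$ shown below slot $j$ with the ads $k'>j$ shown in the first $j$ slots. There are at most $j^*$ pairs, and their gaps $v_k-v_{k'}$ sum to the increment of $R_j$. Gaps below $2/T$ and the failure of $\mathcal E$ contribute at most $3j^*\le6\psi_j$ to $\mathbb ER_j$.

Work on $\mathcal E$, and put $w_k=\min\{1,\sqrt{\Lambda/N_k}\}$. We split the other pairs into two kinds.

**First term: gaps at most $4\Lambda^2w_{k'}$.** Let $\pi_t(k)$ be the slot of ad $k$ in round $t$. Summed over cuts with the weights $\gamma_j-\gamma_{j+1}$, these pairs cost at most
$$4\Lambda^2\sum_t\sum_k(\gamma_{\pi_t(k)}-\gamma_k)_+\,w_k.$$
In each round $\sum_k(\gamma_{\pi_t(k)}-\gamma_k)_+\le D$. So the first $\lceil2/\bar\gamma\rceil$ rounds cost $\lesssim D\tau(\bar\gamma)$.

Split the later rounds into epochs $(u,2u]$, and put $n_u=\bar\gamma u/2\ge1$. Within an epoch, the terms with $N_k\ge n_u$ sum to at most $uD\sqrt{\Lambda/n_u}$. Since $\sum_k(\bar\gamma u-N_k(u))_+\le uD/2$, at most $D/\bar\gamma$ ads begin the epoch with $N_k<n_u$. As $w_k\le\sqrt{2\Lambda/(N_k+1)}$, each of them contributes at most $2\sqrt{2\Lambda(n_u+1)}$ before reaching $n_u$.

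Each epoch thus costs $\lesssim D\sqrt{u/\bar\gamma}$. By (3), the first term is $\lesssim D\tau(\bar\gamma)\lesssim\Psi_m$.

**Second term: larger gaps.** Let the gap lie in $[y,2y)$. Then $w_{k'}<y/(2\Lambda^2)$, so $N_{k'}\ge\Lambda$ and $U_{k'}\le v_{k'}+4w_{k'}<v_k\le U_k$. As $k'$ is shown above $k$, it must be in the head. Also $\hat v_{k'}\le v_k-y+y/\Lambda^2$. Hence $k$ is $y$-buried.

The blocks $I_s$ with $s=1,2,4,\dots$ and $s\le K-j$ cover the slots below $j$. Apply Lemma 3(i) to the ads $k\le j$, and Lemma 3(ii) to the block. One scale and one block then contribute $\lesssim\min\{j,s\}\,\tau_{K+1-s}\le\psi_j^{\rm pr}$ to $R_j$. Summing over scales, blocks and cuts completes the proof. ∎

### B.4 Proof of Theorem 1(a)

Only the second term needs a better bound. If $j>K/4$, then $\psi_j^{\rm pr}\le4\psi_j$. If $j\le K/4$, then $\psi_j\ge\frac34j\bar\tau$, where $\bar\tau=\frac1K\sum_l\tau_l$. So fix $k\le K/4$ and a scale $y\le\theta_k$. It suffices to show that the expected number of rounds in which $k$ is $y$-buried, counted on $\mathcal E$, is $\lesssim\bar\tau/y$. We repeatedly use $(s/K)\tau_{K+1-s}\le\bar\tau$.

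Put $r=\max\{K-m,1\}$, so that $\tau_{K+1-r}=\tau_K$. If $r>K/32$, Lemma 3(i) with $l=K$ is enough.

Otherwise let $s$ range over $r,2r,4r,\dots,s_0$, where $K/32<s_0\le K/16$. Put $t_s=\lceil2n/\tilde\gamma_{K+1-s}\rceil$, which may be infinite. By Lemma 1, after $t_s$ rounds at most $2s$ ads have $N<n$.

The rounds up to $t_{s_0}$ number $\lesssim\bar\tau/y$, by (4). So do the rounds in which $k$ is buried above the last $s_0$ slots, by Lemma 3(i). Call every other round in which $k$ is buried *deep*.

In a deep round, at most $3s_0<K/2$ ads have $N<n$ or occupy the last $s_0$ slots. So some ad of index at least $\lceil K/2\rceil$ has $N\ge n$ and is in the head above $k$. Together with the definition of burial, this gives
$$\hat\theta_k\le\theta_*+y/\Lambda^2,\qquad\text{where }\theta_*=\min\{\theta_{\lceil K/2\rceil},\theta_k-y\}.$$
At least $K/4$ CTRs lie in $[\theta_*,\theta_k]$. By Lemma 4, the probability that $\mathcal E$ holds and a deep round occurs after $t_s$ is $\lesssim s/K$.

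For $s<s_0$, the expected number of deep rounds in $(t_{2s},t_s]$ is therefore $\lesssim(s/K)\min\{T,t_s\}\lesssim\bar\tau/y$. By Lemma 3(i), the expected number after $t_r$ is $\lesssim(r/K)\tau_K/y\le\bar\tau/y$. ∎

## Appendix C. Proof of Theorem 1(b)

All prices equal $1$, and $\theta_0=\Lambda^{-3}$.

### C.1 Some ads stay poorly observed

**Lemma 5.** *Let $\max\{K-m,1\}\le s\le K$, and put*
$$g=\max\{\tilde\gamma_{K+1-s},1/T\},\qquad\eta=\frac1{\Lambda\sqrt{gT}},\qquad n=16\Lambda^6gT.$$
*If all CTRs lie in $[\theta_0,(1+\eta)\theta_0]$, then every $m$-protected policy has $\mathbb E\,\#\{k:N_k(T)\le n\}\ge s/25$.*

**Proof.** Put $x=(1-\eta)\theta_0$, and call ad $k$ *queued* if $\hat\theta_k\le x$. If at most $s$ ads are queued, they are all in the last $s$ slots, because the other slots belong to the head. Those $s$ slots have total visibility at most $sg$.

Let $\lambda_k>0$ solve $\theta_k(1-e^{-\lambda_k})=\lambda_kx$. For $\lambda\le1$ we have $1-\lambda/2\le(1-e^{-\lambda})/\lambda\le1-\lambda/3$, so $\lambda_k\in[2\eta,6\eta]$.

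Define a martingale $M_k$ that starts at $1$. When $k$ is shown in slot $l$ and receives $X\in\{0,1\}$ clicks, multiply $M_k$ by $e^{-\lambda_kX}/(1-\gamma_l\lambda_kx)$. This factor has mean $1$, lies in $[\frac12,\frac32]$, and has variance at most $72\gamma_l\theta_0\eta^2$. Moreover,
$$0\le\ln M_k-\lambda_k(xN_k-S_k)\le\lambda_k^2x^2N_k.$$
Note that $\theta_0\eta^2n=16\Lambda$. We record three facts.

1. A queued ad has $M_k\ge1$.
2. While (1) holds, $N_k>n$ implies $M_k\le\delta$. Indeed, (1) gives $S_k-xN_k\ge0.6\,\theta_0\eta N_k$, and $\lambda_kx^2\le0.1\,\theta_0\eta$. So $\ln M_k\le-\theta_0\eta^2N_k\le-16\Lambda$.
3. While (1) holds, an ad with $M_k\ge2$ is queued. Indeed, it has $N_k\le n$, and $\lambda_k^2x^2n\le576/\Lambda^2<\ln2$.

Let $\phi(u)=u$ for $u\le3$, $\phi(u)=u-(u-3)^2/2$ on $[3,4]$, and $\phi(u)=7/2$ for $u\ge4$. By concavity, $\phi_k=\phi(M_k)$ is a supermartingale, and it loses at most half its value in one round. Its drift vanishes unless $2\le M_k\le8$. In that range, its drift in slot $l$ is at least $-32\cdot72\gamma_l\theta_0\eta^2\ge-\gamma_l\eta^2$, because $\phi''\ge-1$. Define
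$$\Phi=\sum_k\phi_k,\qquad F=\sum_k\phi_k\Big(1-\frac1s\sum_{k'\ne k}\phi_{k'}\Big).$$
Then $\Phi-\Phi^2/s\le F\le\Phi$. Also $F\le0$ whenever more than $s$ ads have $M_k\ge1$.

Clicks of different ads are conditionally independent, so each product $\phi_k\phi_{k'}$ with $k\ne k'$ is a supermartingale. Thus the drift of $F$ is at least that of $\Phi$. By facts 1 and 3, it is at least $-sg\eta^2$ as long as (1) holds and at most $s$ ads have $M_k\ge1$.

Let $\sigma$ be the first time that $\Phi\le s/2$. If $\sigma>T$, then $\Phi(T)>s/2$. Otherwise $\Phi(\sigma)\ge s/4$, since $\Phi(0)=K$, and so $F(\sigma)\ge3s/16$.

Let $\zeta\ge\sigma$ be the first time at which more than $s$ ads have $M_k\ge1$, or (1) fails, or the horizon is reached. On $\{\sigma\le T\}$,
$$\mathbb E[F(\zeta)\mid\text{history at }\sigma]\ge3s/16-sg\eta^2T\ge s/6.$$
In each of the three cases, $F(\zeta)\le\Phi(T)+4K1_{\mathcal E^c}$. Hence $\mathbb E\Phi(T)\ge s/6-4K\delta$. By fact 2, $\mathbb E\Phi(T)\le4\,\mathbb E\#\{k:N_k(T)\le n\}+5K\delta$. The lemma follows. ∎

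### C.2 Poorly observed ads cause regret

For $n\ge1$, let $\Theta_n$ be the set of instances with all CTRs in $\{\theta_0,\theta_0+\Delta\}$, where $\Delta=\Lambda^{-6}/\sqrt n$. These CTRs are below $\kappa$.

**Lemma 6.** *There is a prior on $\Theta_n$ with the following property, for every policy and every cut $j$. Let $Y_k$ be $1\{N_k(T)\le n\}$ times the number of rounds that ad $k$ spends below slot $j$. If $\mathbb E\sum_kY_k\ge B\ge T/50$ on all of $\Theta_n$, then the prior mean of $\mathbb ER_j$ is $\gtrsim jB/(K\sqrt n)$. If $Y_k$ instead counts rounds in the first $j$ slots, the same holds with the factor $j$ replaced by $K-j$.*

**Proof.** Choose uniformly one of the two CTRs to be *rare*, and choose uniformly a power of two $p\in[\frac1{4K},\frac12]$. Make each ad rare independently with probability $p$. There are at most $\Lambda$ choices and $R_j\ge0$, so we may condition on one of them.

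Take the larger CTR to be rare, and $p\in[\frac j{4K},\frac j{2K}]$. The number $J$ of rare ads satisfies $\mathbb P(J<j)\ge\frac12$. When $J\le j$, we have $R_j\ge\Delta\sum_{k\text{ rare}}Y_k$. So the prior mean of $\mathbb ER_j$ is at least $\Delta Z$, where $Z=\mathbb E[1_{J\le j}\sum_{k\text{ rare}}Y_k]$.

Take an instance $\theta$ with $J<j$ and an ad $k$ that is not rare. Making $k$ rare gives an instance with $J\le j$ and at least $p$ times the prior weight. By Lemma 2, the mean of $Y_k$ there is at least $\frac12(\mathbb E_\theta Y_k-T\delta^2)$. Summing over $\theta$ and $k$,
$$Z\ge\frac p2\Big(\mathbb E\Big[1_{J<j}\sum_{k\text{ not rare}}Y_k\Big]-\delta\Big).$$
Add the trivial bound $Z\ge\frac p2\mathbb E[1_{J<j}\sum_{k\text{ rare}}Y_k]$. This gives $2Z\ge\frac p2(B/2-\delta)$, so $Z\ge pB/16$.

For the second statement, let the smaller CTR be rare and use $K-j$ in place of $j$. When $J\le K-j$, every rare ad shown in the first $j$ slots adds $\Delta$ to $R_j$. ∎

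### C.3 Completing the proof

Let $\mathcal R$ be the worst-case expected regret of the given policy over the instances of Theorem 1.

First take $n=4\max\{\bar\gamma T,1\}$. At most $K/4$ ads have $N_k(T)>n$. So Lemma 6 applies with $B=KT/4$ to the larger side of each cut. The prior mean of $\mathbb ER_j$ is then $\gtrsim j^*\tau(\bar\gamma)$ for all $j$, which gives $\mathcal R\gtrsim\Psi_0$.

Call slot $l$ *dark* if $g=\max\{\tilde\gamma_l,1/T\}\le\bar\gamma/(64\Lambda^6)$. Other slots have $\tau_l\lesssim\tau(\bar\gamma)$, so they contribute $\lesssim\Psi_0$ to $\Psi_m=\sum_lW_l\tau_l$.

For a dark slot $l$, apply Lemma 5 with $s=\max\{K+1-l,K-m\}$. Here $n=16\Lambda^6gT\le\bar\gamma T/4$, and every instance of $\Theta_n$ meets the hypothesis of that lemma. Let $j_0$ be the last slot of visibility at least $\bar\gamma/2$. We have $j_0<K$ because $\gamma_K\le g$.

For $j\le j_0$, an ad with $N_k(T)\le n$ spends at least $T/2$ rounds below slot $j$. So Lemma 6 applies with $B=sT/50$. Since
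$$\sum_{j\le j_0}j(\gamma_j-\gamma_{j+1})=\sum_{i\le j_0}(\gamma_i-\gamma_{j_0+1})\ge K\bar\gamma/2,$$
we obtain $\mathcal R\gtrsim s\bar\gamma\tau_l\ge(K+1-l)W_l\tau_l$. Divide by $K+1-l$ and sum over the dark slots. The harmonic sum is at most $\Lambda$, so $\Psi_m\lesssim\mathcal R$. ∎

## Appendix D. Proof of Theorem 2(b)

Let $\mathcal R$ be the worst-case expected regret of Greedy over instances with CTRs at most $\kappa$. By the same harmonic sum, it suffices to prove, for each $s\le K/2$, that
$$\mathcal R\gtrsim s(\gamma_s-\gamma_{K+1-s})\,\tau_{K+1-s}.\tag{6}$$
Put $G=\max\{\gamma_{K+1-s},1/T\}$.

Suppose first that $\gamma_s\le2\Lambda^6G$, and let $\mu=\lceil K/2\rceil$. Restricting the sum that defines $\Psi_K$ gives
$$\Psi_K\ge\tfrac s2(\gamma_s-\gamma_\mu)\tau_\mu\qquad\text{and}\qquad\Psi_K\ge\tfrac s2(\gamma_\mu-\gamma_{K+1-s})\tau_{K+1-s}.$$
Here $\tau_\mu\gtrsim\tau_{K+1-s}$, so Theorem 1(b) implies (6). From now on, assume $\gamma_s>2\Lambda^6G$.

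**The instance.** Among the last $s$ slots there is a run of $h\ge s/\Lambda$ consecutive slots on which $\max\{\gamma_l,1/T\}$ varies by a factor at most $2$. Let $g\in[1/T,G]$ be its minimum on the run, and let $s_0$ be the number of slots below the run. The last $s_0+h$ slots have visibility at most $2g$. Call them *slow*.

Put $\varepsilon=\Lambda^{-16}$ and $\Delta=\varepsilon/(2\sqrt{gT})$. There are $u=\lceil h/2\rceil$ *expensive* ads, with price $1$ and CTR $\varepsilon$. The others are *cheap*, with CTR $1/\Lambda$ and price $\Lambda(\varepsilon-\Delta)$.

We show that each expensive ad satisfies
$$\mathbb P\big(N_k(T)\le\Lambda^6gT\big)\ge2/3.\tag{7}$$
This suffices. If $b$ expensive ads meet the bound in (7), then
$$R(T)=\Delta\Big(T\sum_{l\le u}\gamma_l-\sum_{k\text{ expensive}}N_k(T)\Big)\ge\Delta bT(\gamma_u-\Lambda^6g)\ge\Delta bT\gamma_s/2.$$
Since $\mathbb Eb\ge2u/3\gtrsim s$ and $\Delta T\gtrsim\tau_{K+1-s}$, this gives (6).

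Fix an expensive ad, drop its index, and put $t_0=\min\{T,\lceil1/(\Lambda\varepsilon g)\rceil\}$.

**Rounds up to $t_0$.** Ads without clicks occupy the last slots in uniformly random order. Let $g_t$ be the mean visibility of those slots in round $t$.

Suppose $c>0$ cheap ads have no click. Then $c$ falls by $cg_t/\Lambda$ in expectation, so the harmonic number $H_c$ falls by at least $g_t/\Lambda$ in expectation. The expected sum of $g_t$ over such rounds is therefore at most $\Lambda H_K\le\Lambda^2$. Once $c=0$, expensive ads without clicks are in slow slots.

Let $V$ be the visibility our ad receives by time $t_0$, up to and including the round of its first click. Since $1\le gt_0\le2/(\Lambda\varepsilon)$,
$$\mathbb EV\le\Lambda^2+2gt_0\le\min\{5/(\Lambda\varepsilon),\ 2\Lambda^2gt_0\}.$$
The probability of a click by time $t_0$ is $\varepsilon\,\mathbb EV$. With Markov's inequality, this shows that
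$$S(t_0)=0\quad\text{and}\quad N(t_0)\le\min\{1/\varepsilon,\Lambda^6gt_0\}\tag{8}$$
except with probability $10/\Lambda+2/\Lambda^4<0.16$. If $t_0=T$, then (7) follows. Otherwise $g>1/T$, so every slot above the last $s_0$ has visibility at least $g$.

**Later rounds.** An ad with $N_k(t)<gt/(4\Lambda)$ has spent more than a fraction $1-1/(4\Lambda)$ of its rounds in the last $s_0$ slots. There are thus at most $s_0+\lfloor h/2\rfloor$ such ads. While (1) holds, every other cheap ad has
$$\hat v_k\ge(\varepsilon-\Delta)\big(1-2\Lambda/\sqrt{N_k}\big)>\varepsilon-\Lambda^2\varepsilon/\sqrt{gt}.$$
Consider the martingale $X=S-\varepsilon N$. If $N(t)\le\Lambda^6gt$ and $X(t)\le-\sqrt{\varepsilon gt}$, our ad has estimate at most $\varepsilon-\Lambda^2\varepsilon/\sqrt{gt}$. It then ranks below at least $K-s_0-h$ cheap ads, so its next slot is slow.

Condition on a history that satisfies (8), so that $X(t_0)\in[-1,0]$. Stop $X$ and $N$ at the first time $\zeta\ge t_0$ at which $N(\zeta)>\Lambda^6g\zeta$, or (1) fails, or $\zeta=T$. Fix $t\in\{2t_0,4t_0,\dots\}$, and let
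$$f(z)=\big(-z-1-\sqrt{\varepsilon gt}\,\big)_+^2.$$
Up to time $t$, the value $f(X)$ starts at zero and can change only in a round that begins with $X\le-\sqrt{\varepsilon gt}$. In such a round the slot is slow, so the drift of $f(X)$ is at most $2\varepsilon g$. Hence $\mathbb Ef(X(t))\le2\varepsilon gt$. Since $\mathbb EX(t)\le0$ and $\Lambda\varepsilon gt\ge1$,
$$\mathbb E|X(t)|\le2\,\mathbb E(-X(t))_+\le2+5\sqrt{\varepsilon gt}\le a:=3\sqrt{\Lambda\varepsilon gt}.$$

We convert this into a bound on $N$ by the truncation behind the weak-type square-function inequality [16]. By Doob's inequality, $|X|$ reaches $\Lambda a$ by time $t$ with probability at most $1/\Lambda$. Stop there as well. Then $|X-X(t_0)|\le2\Lambda a$, and each unit of visibility adds at least $\varepsilon/2$ to the variance. So the doubly stopped process satisfies
$$\mathbb E\,\varepsilon(N(t)-N(t_0))\le8\Lambda^2a^2=72\Lambda^3\varepsilon gt.$$

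If $\zeta\in(t/2,t]$ and $N(\zeta)>\Lambda^6g\zeta$, then $\varepsilon(N(\zeta)-N(t_0))\ge\Lambda^6\varepsilon gt/4$. This event therefore has probability at most $1/\Lambda+288/\Lambda^3\le1.1/\Lambda$. At most $\Lambda/8$ values of $t$ are needed to cover $(t_0,T]$. In total, the bound in (7) fails with probability at most $0.16+0.14+\delta<1/3$. ∎
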